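# Can Any Noise Beat the Gaussian at Initialization? A Capacity Barrier for Heavy-Tailed Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

Heavy-tailed (HT) diffusion models have been credited with a small initialization error, paid for by a training error that grows with the number of steps. We determine how small the initialization error can be for *any* additive noise, when it is measured at the output of the exact reverse chain. For targets with tail index $\gamma\in(1,2)$ in dimension $d\ge2$, and terminal signal-to-noise ratio $\rho$, the best worst-case total variation error over all noise laws of a given median size is

$$\rho^2+\frac{\rho^{\gamma d/(d-\gamma)}}{\min\{d,\log(1/\rho)\}^{\gamma/2}},$$

up to constants depending only on $\gamma$. Gaussian noise has error asymptotic to $\rho^\gamma(2\gamma\log(1/\rho))^{-\gamma/2}$, so it is rate-optimal exactly when $d\gtrsim\log(1/\rho)$. The obstruction is the loss of rare classes, which occurs at the capacity of the Gaussian channel. We also find the exact exponent of stable noise, and a sharp condition under which its per-step training errors do not accumulate.

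## 1 Introduction

*How much can a better noise buy?* A diffusion sampler starts from pure noise, although the forward process stops at noisy data. With HT data, the samples that this substitution misses are the rare and distant ones. This is one motivation for stable and Student noise (Yoon et al., 2023; Shariatian et al., 2025; Pandey et al., 2025).

Cherkaoui, Halconruy and Ocello (2026), henceforth CHO, compare variance-exploding Gaussian diffusion (VE-GD) with the stable-noise model DLPM. They bound the initialization errors by $T^{-1/2}$ and $e^{-cT}$. Both bounds are of the order of the terminal signal-to-noise ratio $\rho$, and CHO attribute the difference to the forward dynamics. They argue that these terms are individually unavoidable, as is a factor $T$ in the training error of DLPM. They give no lower bound for the sum.

**Initialization at the input and at the output.** The order $\rho$ is sharp for the distance between the prior and the terminal marginal, which is the *input* of the reverse chain. Reverse chains are known to forget part of this error under regularity or moment assumptions (Strasman et al., 2026; Hammani and Boyer, 2026). Those works give upper bounds for particular noises; Appendix A discusses them. We study the *output* error for targets of infinite variance, and we optimize over the noise.

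**Contributions.** We answer the following question.

> *Over all noise laws, how small can the effect of initialization on the generated distribution be?*

- *For Gaussian and stable noise*, we obtain exact rates. The error of VE-GD is asymptotic to $(\gamma T\log T)^{-\gamma/2}$ for every target satisfying the tail assumption of CHO with $\gamma<2$ (Theorem 2.1). Stable noise has a strictly better exponent at equal $\rho$ (Theorem 2.2).
- *For arbitrary noise*, we prove a capacity barrier for rare classes (Theorem 2.3). It yields our main result, the minimax rate in every dimension (Theorem 2.4).
- *For initialization and training together*, we give matching bounds in the per-step error model of CHO (Theorem 2.5). On isotropic stable targets with sufficiently heavy noise, their trade-off is reversed: the Gaussian chain pays the factor $T$ and the stable chain does not.

***Main insight.*** Heavy tails improve initialization in low dimension, or when extremes are spread over many directions. **Against isolated rare classes in high dimension, no noise does asymptotically better than the Gaussian.**

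## 2 Initialization error at the output

**Notations.** We fix $\gamma\in(1,2)$ and write $L=\log(1/\rho)$. The Euclidean norm is $|\cdot|$, and $B(x,r)$ is an open ball. The class $\mathcal P_\gamma$ consists of the laws on $\mathbb R^d$ with $\mathbb P(|X|>r)\le r^{-\gamma}$ for all $r>0$. A noise law $G$ always has a positive density $g$, and $g_u=g(\cdot-u)$. We write $a\sim b$ when $a/b\to1$, and use $\lesssim$ and $\asymp$ for bounds up to constants.

**The ideal sampler.** Let $X$ have law $\pi$, and let $Z$ be independent with law $G$. After division by $b_T$, the terminal state $a_TX+b_TZ$ becomes $\rho X+Z$, where $\rho=a_T/b_T$. Its density is $p=\mathbb E\,g_{\rho X}$.

By the Markov property, the exact reverse kernels compose to the posterior of $X$ given this state, whatever the schedule. Started from the prior $G$, the chain therefore outputs

$$q(\mathrm dx)=\omega(\rho x)\,\pi(\mathrm dx),\qquad \omega(u)=\int\frac{g_u\,g}{p}.$$

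We study

$$\mathcal E(G,\pi)=\mathrm{TV}(q,\pi)=\mathbb E\,\big(1-\omega(\rho X)\big)_+ .$$

This is the whole sampling error when the reverse kernels are exact and there is no early stopping.

### 2.1 Initialization error of VE-GD

**Theorem 2.1 (Gaussian noise).** Let $G=\mathcal N(0,I_d)$ and $\ell=\sqrt{2\gamma L}$, and let $\rho\to0$.

1. For every fixed target with $\mathbb P(|X|>r)\sim r^{-\gamma}$, we have $\mathcal E(G,\pi)\sim(\rho/\ell)^\gamma$.
2. Uniformly in $d$, we have $\sup_{\pi\in\mathcal P_\gamma}\mathcal E(G,\pi)\sim(\rho/\ell)^\gamma$.
3. Start the Gaussian reverse chain from any other prior that does not depend on $\pi$. Its worst-case error over $\mathcal P_\gamma$ is still at least $c_\gamma(\rho/\ell)^\gamma$.

For VE-GD, $\rho=T^{-1/2}$, so the error is asymptotic to $(\gamma T\log T)^{-\gamma/2}$. To first order, the sampler deletes the data beyond radius $\sqrt{\gamma T\log T}$.

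CHO suggest correcting a pretrained Gaussian model through its initialization. By part 3, such a correction must use information about the target if it is to improve the worst-case rate.

### 2.2 Initialization error of stable noise

**Assumption 2.1 (Polynomial noise).** For some $\alpha>0$, we have $g(y)\asymp(1+|y|)^{-d-\alpha}$, and $\log g$ is Lipschitz.

This holds for Student noise with $\alpha$ degrees of freedom. It also holds for isotropic $\alpha$-stable noise with $\alpha<2$ (Blumenthal and Getoor, 1960; Bogdan and Jakubowski, 2007).

**Dimension of the tails.** For $k\in\{0,\dots,d\}$, let $\mathcal P_{\gamma,k}$ consist of the $\pi\in\mathcal P_\gamma$ such that

$$\pi(B(x,r))\le4|x|^{-\gamma}(r/|x|)^k\qquad\text{whenever }0<r\le|x|/2 .$$

The condition is void for $k=0$, so $\mathcal P_{\gamma,0}=\mathcal P_\gamma$. After rescaling, a vector of independent symmetric $\gamma$-stable coordinates satisfies it with $k=1$, and an isotropic $\gamma$-stable vector with $k=d$.

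**Theorem 2.2 (Polynomial noise).** Fix $d$, $k$ and a noise satisfying Assumption 2.1. Set

$$\lambda=\alpha+d-k,\qquad \frac1\kappa=\max\Big\{\frac12,\ \frac1\gamma-\frac1\lambda\Big\}.$$

Then $\sup_{\pi\in\mathcal P_{\gamma,k}}\mathcal E(G,\pi)\asymp\rho^\kappa$ as $\rho\to0$.

Since $\kappa>\gamma$, heavy tails give a polynomial gain at equal signal-to-noise ratio. For stable noise and $k=d$, the exponent is always $2$. It decreases to $\gamma$ as the codimension $d-k$ grows.

### 2.3 Structural lower bounds for every noise

Comparing noises requires fixing their size. Let $\mathcal Z_d$ be the set of noise laws with

$$\mathbb P(|Z|^2\le d)\ge1/2 .$$

It contains the standard Gaussian (Chen and Rubin, 1986) and a rescaling of every noise law. No symmetry, independence or moment is required, and the noise may be tuned to $\rho$.

**Rare classes.** The target $(1-w)\delta_0+w\delta_x$ has a class of weight $w$ at $x$. With $u=\rho x$, the fraction of this weight that the sampler generates is

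$$\omega_G(w,u)=\int\frac{g\,g_u}{(1-w)g+wg_u}.$$

The *reach* $R_G(w)$ is the supremum of the $R$ such that $\omega_G(w,u)\ge3/4$ for all $|u|\le R$. We also write

$$\mathsf C_d(R)=\frac d2\log\Big(1+\frac{R^2}{d}\Big).$$

This is the capacity of $d$ uses of a unit-variance Gaussian channel with total input energy $R^2$.

**Theorem 2.3 (Capacity barrier).**

1. Let $d\ge1$, $0<w\le1/12$ and $R>0$ satisfy
$$\mathsf C_d(R)-3\min\big\{\sqrt{2\mathsf C_d(R)},\,\sqrt d/2\big\}>\log(12/w).\tag{1}$$
Then for every $G\in\mathcal Z_d$ there is $u$ with $|u|\le R$ and $\omega_G(w,u)<3/4$.
2. Let $d\to\infty$ and $w\to0$ at arbitrary relative speeds. Then
$$\sup_{G\in\mathcal Z_d}\mathsf C_d(R_G(w))\sim\log(1/w),$$
and Student noise with $\sqrt d$ degrees of freedom attains this asymptotic. Standard Gaussian noise has $R_G(w)^2/2\sim\log(1/w)$.

Thus the whole benefit of changing the noise is to replace $R^2/2$ by $\mathsf C_d(R)$. The Gaussian reach is asymptotically optimal, constant included, if and only if $\log(1/w)=o(d)$.

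**Theorem 2.4 (Minimax initialization error).** For all $d\ge1$ and $\rho\le\rho_0(\gamma)$,

$$\inf_{G\in\mathcal Z_d}\ \sup_{\pi\in\mathcal P_\gamma}\mathcal E(G,\pi)\ \asymp\ \underbrace{\rho^2}_{\text{bulk}}+\underbrace{\frac{\rho^{\gamma d/(d-\gamma)}}{\min\{d,L\}^{\gamma/2}}}_{\text{rare classes}} .$$

The constants depend only on $\gamma$. The second term is omitted when $d=1$.

Three regimes follow.

- If $d\le2\gamma/(2-\gamma)$, the best rate is $\rho^2$.
- In larger fixed dimension, the best exponent is $\gamma d/(d-\gamma)$. Stable noise approaches it as $\alpha\to0$.
- If $d\gtrsim L$, Gaussian noise is optimal up to a constant. It is suboptimal whenever $d=o(L)$.

### 2.4 Trade-off between initialization and training

Consider a forward chain $X_t=X_{t-1}+\sigma_tZ_t$ with independent isotropic stable or Gaussian increments. Choose the schedule so that $X_t$ has the law of $X_0+Z/\rho_t$, with $\rho_t=c'e^{-ct}$ for $t\ge1$. Scale-preserving schedules differ from this by a deterministic rescaling.

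Let $Q_t$ be the reverse kernels given by Bayes' formula, and let $\mu_T$ be the law of $Z/\rho_T$. As in Proposition H.1 of CHO, we allow any learned kernels with $\sup_y\mathrm{TV}(\widehat Q_t(y,\cdot),Q_t(y,\cdot))\le\varepsilon$. Set

$$\mathcal T(\pi)=\sup_{\widehat Q}\mathrm{TV}\big(\pi,\ \mu_T\widehat Q_T\cdots\widehat Q_1\big).$$

**Theorem 2.5 (Total error).** The following hold for large $T$ and all $\varepsilon\in(0,1)$, with constants independent of $T$ and $\varepsilon$.

1. For stable noise with $\lambda\le\gamma$, we have $\sup_{\mathcal P_{\gamma,k}}\mathcal T\asymp\varepsilon+\rho_T^2$.
2. For stable noise with $\lambda>\gamma$, we have $\sup_{\mathcal P_{\gamma,k}}\mathcal T\asymp\min\{1,T\varepsilon\}+\rho_T^\kappa$.
3. For Gaussian noise and every fixed target with $\mathbb P(|X|>r)\sim r^{-\gamma}$, we have $\mathcal T(\pi)\asymp\min\{1,T\varepsilon\}+\rho_T^\gamma T^{-\gamma/2}$.

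CHO prove linear accumulation on an abstract finite chain, and note that contractivity could remove it. Theorem 2.5 decides when it is removed for diffusion chains. On an isotropic $\gamma$-stable target with $\alpha\le\gamma$, the stable chain beats the Gaussian chain in both terms.

**Scope of the comparison.** The results concern exact time reversal and its perturbations. For stable noise, this is the chain that DLPM sets out to approximate; we do not claim that its Gaussian variational kernels attain the upper bounds. The lower bounds do not cover learned priors or extra corrector steps. The error model of Theorem 2.5 is adversarial, and errors from actual training may be milder.

## 3 Benchmark regimes

We evaluate our formulas at the parameters of the synthetic benchmark of CHO: $\gamma=1.7$, $\alpha=1.8$ and $d=150$. The table gives worst-case exponents of $\rho$, so larger is better. These are asymptotic values, not measurements.

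| | $d=1$ | $d=150$, $k=d$ | $d=150$, $k=0$ |
|---|---|---|---|
| Bound of CHO | 1 | 1 | 1 |
| Gaussian noise | 1.7 | 1.7 | 1.7 |
| Stable noise | 2 | 2 | 1.7193 |
| Best noise | 2 | – | 1.7195 |

At their most extreme probability, $w=10^{-5}$, the radius solving $\mathsf C_{150}(R)=\log(1/w)$ exceeds $\sqrt{2\log(1/w)}$ by about 4%.

## 4 Conclusion

At the output of the reverse chain, the initialization rate $\rho$ can be improved to the rate of Theorem 2.4, and no choice of noise improves it further. Heavy tails help polynomially in fixed dimension. Their worst-case benefit falls to a constant factor once $d$ is of order $\log(1/\rho)$. Two questions remain.

*Learning the prior:* how many samples does a data-dependent initialization need to pass the barrier?

*Correcting the chain:* how many corrector steps achieve the same, and does their number depend on the tails of the noise?

## Appendix A. Related work

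**Propagation of the initialization error.** Pidstrigach (2022) relates the output of a mis-initialized exact chain to the data law and bounds their divergence by data processing. For Gaussian targets, the output can be computed explicitly (e.g. Hurault et al., 2026). Strasman et al. (2026) prove geometric forgetting under a dissipativity condition on the data score. Chen et al. (2026) observe that mode weights can remain wrong after local errors are forgotten. Fassina et al. (2026) learn the prior from data.

The closest work is Hammani and Boyer (2026). They bound the propagated Wasserstein error of a marginal-preserving stable SDE when $\gamma\ge1+\alpha$, and of the Brownian sampler when $\gamma>2$. Their global bounds do not separate the two noises, and they find a separation in extreme quantiles. For $\gamma<2$ and exact reversal, Theorems 2.1 and 2.2 separate the noises in a global metric, with matching lower bounds.

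**Optimal forward processes.** Brešar and Mijatović (2024) show that a broad class of diffusions cannot converge much faster than the Ornstein–Uhlenbeck process. Their lower bounds concern the terminal marginal. Ours concern the output and range over all additive noise laws.

**Accumulation.** Giapitzakis et al. (2026) remove the horizon from the leading score-error term of Gaussian diffusion under a Poincaré inequality. That inequality excludes polynomial tails, and their $L^2$ error model differs from the one used here.

**Borrowed ideas.** The proof of Theorem 2.3(1) adapts Shannon's (1949) random coding. It uses a distance decoder that ignores the noise law, as in Lapidoth (1996), and rescales the received point, as in Erez and Zamir (2004). The Hölder step in B.1 is the Gaussian case of Wang's (1997) Harnack inequality. Theorem 2.5(1) combines a standard perturbation argument (Mitrophanov, 2005) with a uniform form of Bayesian outlier rejection (Dawid, 1973).

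## Appendix B. Proofs

Throughout, $U=\rho X$. For $\pi\in\mathcal P_\gamma$, we have $\mathbb P(|U|>s)\le(\rho/s)^\gamma$ and $\mathbb E|U|\le\rho\gamma/(\gamma-1)$. We split $p=p_b+p_f$ into a bulk part and a far part:

$$p_b=\mathbb E[g_U\mathbf 1_{|U|\le1}],\qquad p_f=\mathbb E[g_U\mathbf 1_{|U|>1}],\qquad m=\mathbb P(|U|>1).$$

For $f\ge0$, set $J(f)=\int\min\{f,f^2/g\}$. Since $f_1+f_2\le2\max\{f_1,f_2\}$, we have $J(f_1+f_2)\le4J(f_1)+4J(f_2)$. The two lemmas used below are proved in Appendix C.

### B.1 Proof of Theorem 2.1

**Upper bound.** Suppose that $\mathbb P(|X|>r)\le br^{-\gamma}$ for all $r$, with $b\ge1$. Constants here depend only on $\gamma$ and $b$. Cauchy–Schwarz and $\int p=1$ give

$$\omega(u)\ge\Big(\int\sqrt{g_ug}\Big)^2=e^{-|u|^2/4}\ge1-|u|^2/4.\tag{2}$$

For $0<|u|<\ell$, we next bound the two terms of (7) in Lemma C.2. If $|v|\le1$, the identity $(g_v/g)(u+z)=e^{\langle u,v\rangle}(g_v/g)(z)$ gives

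$$\int g_u\,|g_v/g-1|\le|e^{\langle u,v\rangle}-1|+\|g_v-g\|_1\le(\ell e^\ell+1)|v|.$$

The first term of (7) is thus at most $(\ell e^\ell+1)\mathbb E|U|\lesssim\rho^{1/2}$.

For the second term, $f=\min\{1,p_f/g\}$ takes values in $[0,1]$ and satisfies $\int gf\le m\le be^{-\ell^2/2}$. Hölder's inequality with exponent $a=\ell/|u|$ yields

$$\int g_uf\le e^{(a-1)|u|^2/2}\Big(\int gf\Big)^{1-1/a}\le b\,e^{-(\ell-|u|)^2/2}.$$

Fix $\theta\in(0,1/2)$. We have shown that $1-\omega(u)\lesssim\rho^{\gamma\theta^2}$ for $0<|u|\le(1-\theta)\ell$. Use this bound above the radius $\delta=\rho^{\theta^2/2}$, and use (2) below it. Since $\mathbb E[|U|^2\mathbf 1_{|U|\le\delta}]\lesssim\rho^\gamma\delta^{2-\gamma}$ and $\mathbb P(|U|>\delta)\lesssim(\rho/\delta)^\gamma$,

$$\mathcal E\le C\rho^\gamma(\delta^{2-\gamma}+\delta^\gamma)+\mathbb P\big(|U|>(1-\theta)\ell\big).$$

The first term is $o((\rho/\ell)^\gamma)$. Letting $\rho\to0$ and then $\theta\to0$ proves the upper bounds in parts 1 and 2.

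**Lower bound.** Fix the target. For small $\rho$ and $|y|\le2\ell$,

$$\frac{p(y)}{g(y)}\ge\mathbb P(|U|\le1/\ell)\,e^{-2-1/(2\ell^2)}\ge e^{-3}.\tag{3}$$

Let $D=\{x:\rho|x|>(1+2\theta)\ell\}$. Split the integral $q(D)=\int(g/p)\,\mathbb E[g_U\mathbf 1_{X\in D}]$ at $|y|=(1+\theta)\ell$. This gives

$$q(D)\le\mathbb P\big(|Z|>(1+\theta)\ell\big)+e^3\pi(D)\,\mathbb P(|Z|>\theta\ell).$$

The first term is $\rho^{\gamma(1+\theta)^2+o(1)}$, so $q(D)=o(\pi(D))$. Hence $\mathcal E\ge(1-o(1))\pi(D)$, and part 1 follows as $\theta\to0$.

For part 2, take the Pareto law on the first coordinate axis. Its posterior depends only on $y_1$, so its error is the same in every dimension.

**Arbitrary priors.** Let $\mu$ be a prior with worst-case error $E$. Put $s=2\sqrt L$ and $w=(\rho/(4s))^\gamma$. We use two targets with a class at $u$ and the remaining mass at $0$. Both lie in $\mathcal P_\gamma$ for small $\rho$.

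The first has weight $\rho^2=e^{-s^2/2}$ at $u=se_1$. The posterior odds of this class are at least $e^{sy_1-s^2}$. Therefore $\mu(y_1\ge s)\le2(\rho^2+E)$.

The second has weight $w$ at $u=4se_1$. On $\{y_1<s\}$, the posterior probability of this class is at most $2we^{-4s^2}$. Therefore

$$w-E\le2(\rho^2+E)+2we^{-4s^2}.$$

Since $\rho^2=o(w)$, we get $E\ge(1/3-o(1))w$. ∎

### B.2 Proof of Theorem 2.2

Constants may depend on $d$, $\gamma$ and $G$.

**Upper bound.** Write $p_f=p_1+p_2$, where

$$p_2(y)=\mathbf 1_{|y|\ge2}\,\mathbb E\big[g(y-U)\mathbf 1_{|U-y|<|y|/2}\big].$$

In the remaining configurations $g(y-U)\lesssim g(y)$, so $p_1\lesssim mg$. Dyadic shells around $y$ and the definition of $\mathcal P_{\gamma,k}$ give

$$p_2(y)\lesssim\sum_{j\ge0}2^{-j(d+\alpha)}\,\rho^\gamma|y|^{-\gamma-k}2^{jk}\lesssim\rho^\gamma|y|^{-\gamma-k}.$$

Hence

$$p_1/g\lesssim\rho^\gamma,\qquad p_2(y)/g(y)\lesssim\rho^\gamma|y|^{\lambda-\gamma}\mathbf 1_{|y|\ge2}.\tag{4}$$

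Moreover, $\int_{|y|\ge s}p_2\le\mathbb P(|U|>s/2)$. Summing over the shells $2^j\le|y|<2^{j+1}$, we obtain

$$J(p_f)\lesssim\rho^{2\gamma}+\sum_{j\ge1}\min\big\{\rho^\gamma2^{-j\gamma},\ \rho^{2\gamma}2^{j(\lambda-2\gamma)}\big\}.$$

If $\lambda\le2\gamma$, this is $O(\rho^{2\gamma}L)=O(\rho^2)$. Otherwise the two geometric sequences cross at $2^j=\rho^{-\gamma/(\lambda-\gamma)}$, and the sum is $O(\rho^{\gamma\lambda/(\lambda-\gamma)})$. Lemma C.2 now gives $\mathcal E\lesssim\rho^\kappa$.

**Construction.** For $R\ge1$, let $\bar\pi_R$ be uniform on the cube $R\,(e_1+[0,1]^k\times\{0\}^{d-k})$. Set

$$\pi_R=(1-w)\delta_0+w\bar\pi_R,\qquad w=c_1R^{-\gamma}.$$

Points of the cube have norm between $R$ and $(1+\sqrt d)R$. A ball $B(x,r)$ with $r\le|x|/2$ avoids the origin. If it meets the cube, then $|x|\asymp R$ and its mass is at most $w(2r/R)^k$. So $\pi_R\in\mathcal P_{\gamma,k}$ for a small constant $c_1\le1/2$.

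**Lower bound.** We use the notation of Lemma C.1. For $R=1$, the half-space $\{y_1>0\}$ shows that $\|\bar g-g\|_1\ge\mathbb P(-\rho<Z_1\le0)\gtrsim\rho$. Lemma C.1(b) gives $\mathcal E\gtrsim\rho^2$.

Now let $\lambda>\gamma$, $r\ge1$ and $s=\rho R\ge2r$. Let $A$ be the closed $r$-neighbourhood of the cube scaled by $\rho$. It has volume at most $C_rs^k$ and lies in $\{|y|\ge s/2\}$. Thus $G(A)\le C_rs^{-\lambda}$, and Lemma C.1(a) gives

$$\bar\omega\le2\,\mathbb P(|Z|>r)+C_r\,\rho^{-\gamma}s^{\gamma-\lambda}.\tag{5}$$

Fix $r$ with $\mathbb P(|Z|>r)\le1/8$, and take $s=C\rho^{-\gamma/(\lambda-\gamma)}$ with $C$ large. Then $\bar\omega\le1/2$, so $\mathcal E\ge w/2\asymp\rho^{\gamma\lambda/(\lambda-\gamma)}$. ∎

### B.3 Proof of Theorem 2.3

**Construction.** Place the class at a point $V$ that is uniform in $B(0,R)$ and independent of $Z$. Set

$$c=\frac{R^2}{R^2+d},\qquad\delta^2=(1-c)R^2\Big(1+\frac{6c}R\Big),\qquad A_v=\{y:|v-cy|\le\delta\}.$$

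**Pure noise rarely falls in $A_V$.** For every $y$, comparing volumes gives $\mathbb P(y\in A_V)\le(\delta/R)^d$. Whatever $G$ is, it follows that

$$\mathbb E\,G(A_V)\le\exp\big(-\mathsf C_d(R)+3cd/R\big).$$

Here $(cd/R)^2=dc(1-c)$. This is at most $d/4$, and also at most $-d\log(1-c)=2\mathsf C_d(R)$. By (1), $\mathbb E\,G(A_V)<w/12$.

**The noisy class often falls in $A_V$.** On $\{|Z|^2\le d\}$, we have $\mathbb E[\langle V,Z\rangle^2\mid Z]\le R^2$. By Chebyshev's inequality, the event $\{|Z|^2\le d,\ |\langle V,Z\rangle|\le3R\}$ fails with probability at most $1/2+1/9=11/18$. On this event,

$$|V-c(V+Z)|^2\le(1-c)^2R^2+c^2d+6c(1-c)R=\delta^2,$$

so $V+Z\in A_V$. Averaging Lemma C.1(a) over $V$ gives

$$\mathbb E\,\omega_G(w,V)<\frac{12}{11}\cdot\frac{11}{18}+\frac1{12}=\frac34 .$$

This proves part 1. It also implies $\mathsf C_d(R_G(w))\le(1+o(1))\Lambda$ uniformly in $G$, where $\Lambda=\log(1/w)$.

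**Gaussian reach.** A change of variables gives

$$\omega_G(w,u)=\mathbb E\Big[\frac1{1-w+e^{H-\Lambda}}\Big],\qquad H=\log\frac{g(Z)}{g(Z+u)}.\tag{6}$$

For Gaussian noise, $H=|u|^2/2+\langle u,Z\rangle$. Fix $\theta\in(0,1)$. Then (6) tends to $1$ uniformly on $|u|^2\le2(1-\theta)\Lambda$, and to $0$ when $|u|^2=2(1+\theta)\Lambda$.

**Attainment.** Let $\nu=\sqrt d$ and $Z=s_dN/\sqrt{W/\nu}$, where $N$ is standard Gaussian and $W$ is an independent $\chi^2_\nu$ variable. Choose $s_d$ so that $|Z|^2$ has median $d$. Then $s_d\to1$ and $|Z|^2/d\to1$ in probability, and the one-dimensional projections of $Z$ are tight. The Student density gives

$$H=\frac{d+\nu}2\log\Big(1+\frac{|u|^2+2\langle u,Z\rangle}{s_d^2\nu+|Z|^2}\Big).$$

Choose $R$ with $\mathsf C_d(R)=(1-\theta)\Lambda$, so that $R\to\infty$. For $|u|\le R$, the fraction inside the logarithm is at most $(1+o_{\mathbb P}(1))R^2/d$. By isotropy, this holds uniformly in $u$. Concavity of $x\mapsto\log(1+x)$ then gives $H\le(1-\theta+o_{\mathbb P}(1))\Lambda$. Hence (6) tends to $1$ uniformly on $|u|\le R$. ∎

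### B.4 Proof of Theorem 2.4

Constants depend only on $\gamma$.

**Lower bound: bulk.** Let $G\in\mathcal Z_d$. For a uniform unit vector $e$, we have $\mathbb E[\langle e,Z\rangle^2\mid Z]=|Z|^2/d$. So some fixed $e$ satisfies $\mathbb P(|\langle e,Z\rangle|<2)\ge3/8$.

Cover $(-2,2)$ by at most $5/\rho$ intervals $(a-\rho,a]$. One of them contains $\langle e,Z\rangle$ with probability at least $3\rho/40$. The half-space $\{\langle e,y\rangle>a\}$ then gives $\|g_{\rho e}-g\|_1\gtrsim\rho$. Lemma C.1(b), applied to $\frac12(\delta_0+\delta_e)\in\mathcal P_\gamma$, yields $\mathcal E\gtrsim\rho^2$.

**Lower bound: rare classes.** Let $d\ge2$ and $n=\min\{d,L\}$. Define $b$ by $\log b=12/(2-\gamma)$, and set

$$R=b\sqrt n\,e^{\gamma L/(d-\gamma)},\qquad w=(\rho/R)^\gamma=b^{-\gamma}n^{-\gamma/2}\rho^{\gamma d/(d-\gamma)}.$$

Every target $(1-w)\delta_0+w\delta_x$ with $\rho|x|\le R$ belongs to $\mathcal P_\gamma$. If (1) holds, one of them has $\mathcal E\ge w/4$. We check (1) in two cases.

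If $d\le L$, use $\mathsf C_d(R)\ge d\log(R/\sqrt d)$ and $d-\gamma\ge(2-\gamma)d/2$. They give

$$\mathsf C_d(R)-\tfrac32\sqrt d-\log(12/w)\ge(d-\gamma)\log b-\tfrac32\sqrt d-\log(12d)\ge6d-3d>0 .$$

If $d>L$, monotonicity of $\mathsf C_d(R)$ in $d$ and $R$ gives $\mathsf C_d(R)\ge\frac L2\log(1+b^2)\ge12L$. For $L\ge6$, the left side of (1) is therefore at least $\mathsf C_d(R)/2\ge6L$. The right side is at most $4L+\log(12b^2L)$, which is smaller for large $L$.

**Upper bound: large and small dimensions.** Put $c_0=(2-\gamma)/18$. If $d\ge c_0L$, then $\rho^{\gamma d/(d-\gamma)}=\rho^\gamma e^{-\gamma^2L/(d-\gamma)}\asymp\rho^\gamma$. Gaussian noise then suffices, by Theorem 2.1.

If $d\le2\gamma$, then $1/\gamma-1/d<1/2$. Rescaled Student noise with small $\alpha$ has $\kappa=2$ in Theorem 2.2, and suffices.

**Upper bound: construction for $2\gamma<d<c_0L$.** Dividing signal and noise by $\sqrt d$, we may use the ratio $\tau=\rho/\sqrt d$ and the constraint $\mathbb P(|Z|\le1)\ge1/2$. From here on, $U=\tau X$.

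Let $S=2^N$ be the largest power of two with

$$e^{3d}\tau^\gamma S^{d-\gamma}\le1.$$

We have $N\ge0$ because $3d\le L$. By maximality and $d/(d-\gamma)\le2$,

$$w_S:=(\tau/S)^\gamma\lesssim\tau^{\gamma d/(d-\gamma)}\le d^{-\gamma/2}\rho^{\gamma d/(d-\gamma)}.$$

Let $h$ be the density proportional to $e^{-3d|y|}$, and let $h_j=2^{-jd}h(2^{-j}\cdot)$. Put $\eta=d/2-\gamma$. Since $d$ is an integer, $\eta$ is bounded below by a positive constant. Define

$$g=\sum_{j=0}^Nb_jh_j,\qquad b_j=\tfrac14(1-2^{-\eta})2^{-\eta(N-j)}\ \ (j\ge1),\qquad b_0=1-\sum_{j\ge1}b_j\ge\tfrac34 .$$

Under $h$ the mean norm is $1/3$. Markov's inequality therefore gives $\mathbb P(|Z|\le1)\ge\frac34\cdot\frac23=\frac12$. Each $\log h_j$ is $3d\,2^{-j}$-Lipschitz, so $\log g$ is $3d$-Lipschitz.

**Upper bound: error of the construction.** Let $|u|\le2^j$ with $1\le j\le N$. Translation by $u$ multiplies $h_i$ by at most $e^{3d}$ when $i\ge j$, and $h_i\le2^{jd}h_j$ when $i<j$. Hence

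$$g_u\le e^{3d}(2^{jd}h_j+g)\le2e^{3d}2^{jd}b_j^{-1}g,\qquad\text{so}\qquad\int\frac{g_u^2}g\le2e^{3d}2^{jd}b_j^{-1}.$$

Let $p'=\mathbb E[g_U\mathbf 1_{1<|U|\le S}]$. Minkowski's inequality over the shells $2^{j-1}<|U|\le2^j$ gives

$$\Big(\int\frac{p'^2}g\Big)^{1/2}\lesssim\tau^\gamma e^{3d/2}\sum_{j=1}^N2^{j\eta}\,2^{\eta(N-j)/2}\lesssim\tau^\gamma e^{3d/2}S^\eta\le\sqrt{w_S}.$$

The rest of $p_f$ has mass at most $w_S$, so $J(p_f)\lesssim w_S$. Lemma C.2 gives $\mathcal E\lesssim e^{9d}\tau^2+w_S$.

It remains to absorb the first term. Choose $d_1$ such that $\gamma d/(d-\gamma)\le1+\gamma/2$ for all $d\ge d_1$. If $d<d_1$, then $e^{9d}\tau^2\lesssim\rho^2$. Otherwise, $d<c_0L$ gives $e^{9d}\le\tau^{\gamma/2-1}$, and so $e^{9d}\tau^2\le\tau^{\gamma d/(d-\gamma)}$. ∎

### B.5 Proof of Theorem 2.5

**Propagation of the error.** Let $K_t=Q_t\cdots Q_1$, with $K_0$ the identity. For $t\ge1$, $K_t$ is the posterior kernel at ratio $\rho_t$. Set $\beta_t=\sup_{y,y'}\mathrm{TV}(K_t(y,\cdot),K_t(y',\cdot))\le1$. The identity

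$$\widehat Q_T\cdots\widehat Q_1-K_T=\sum_{t=1}^T\widehat Q_T\cdots\widehat Q_{t+1}(\widehat Q_t-Q_t)K_{t-1}$$

gives $\mathcal T\le\mathcal E+\varepsilon\sum_{t=0}^{T-1}\beta_t$. Taking $\widehat Q=Q$ gives $\mathcal T\ge\mathcal E$. By Theorems 2.1 and 2.2, this proves the upper bounds in parts 2 and 3, and the initialization term of each lower bound.

**Uniform forgetting.** Suppose that $\lambda\le\gamma$. Then (4) gives $p_f\lesssim\rho^\gamma g$ everywhere. For small $\rho$, Lemma C.2 bounds the TV distance between $\pi$ and the posterior at any point by

$$\frac{\mathbb E|g_U-p|}{2p}\le\frac{\mathbb E|g_U-g|}{p}\le2M\Big(M\,\mathbb E|U|+m+\frac{p_f}g\Big)\lesssim\rho .$$

Thus $\beta_t\lesssim\rho_t$, which is summable. Conversely, take $\widehat Q_1=(1-\varepsilon)Q_1+\varepsilon\delta_z$ with $\pi(\{z\})=0$. This produces error at least $\varepsilon$, and part 1 follows.

**Linear accumulation.** Given laws $\nu_0,\dots,\nu_{T-1}$, put $\widehat Q_t=(1-\varepsilon)Q_t+\varepsilon\nu_{t-1}$. Conditioning on the last reset shows that the output is

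$$(1-\varepsilon)^Tq+\sum_{t=0}^{T-1}\varepsilon(1-\varepsilon)^t\,\nu_tK_t .$$

Suppose that a set $D$ has $\pi(D)\le\theta$ and $\nu_tK_t(D)\ge1-\theta$ for all $t<T$. Then

$$\mathcal T\ge1-(1-\varepsilon)^T-2\theta\ge\tfrac12\min\{1,T\varepsilon\}-2\theta.$$

The set $D$ plays the role of the absorbing state in the example of CHO. We construct it for every $\theta>0$, with $T$ fixed.

*Stable noise with $\lambda>\gamma$.* Take $\pi_R$ from B.2 and $D=\mathbb R^d\setminus\{0\}$. Let $\nu_t$ be the law of $X_t$ given $X_0\in D$. Then $\nu_0(D)=1$, and for $t\ge1$,

$$\nu_tK_t(D^c)=\int\bar g\,\frac{(1-w)g}p=(1-w)\bar\omega,$$

evaluated at ratio $\rho_t$. By (5), choosing $r$ and then $R$ large makes these quantities and $w$ smaller than $\theta$.

*Gaussian noise.* Choose a unit vector $e$ such that $\langle e,X\rangle$ is unbounded above. Take $D=\{\langle e,x\rangle>a\}$ with $\pi(D)\le\theta$, and $\nu_t=\delta_{se}$. For $t\ge1$, the law $\nu_tK_t$ is proportional to $\exp\big(\rho_t^2(s\langle e,x\rangle-|x|^2/2)\big)\pi(\mathrm dx)$. Comparing $D^c$ with $\{\langle e,x\rangle>a+1\}$ gives $\nu_tK_t(D^c)=O(e^{-\rho_t^2s})$. It suffices to take $s>a$ large. ∎

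## Appendix C. Useful technical results

**Lemma C.1 (Two classes).** Let $\pi=(1-w)\delta_0+w\bar\pi$ with $\bar\pi(\{0\})=0$. Put $\bar g=\int g_{\rho x}\,\bar\pi(\mathrm dx)$ and $\bar\omega=\int g\bar g/p$. Then $\mathcal E\ge w(1-\bar\omega)$, and:

(a) for every Borel set $A$, $\displaystyle\ \bar\omega\le\frac{G(A)}w+\frac1{1-w}\int_{A^c}\bar g$;

(b) $1-\bar\omega\ge w(1-w)\|\bar g-g\|_1^2$.

*Proof.* The output gives mass $w\bar\omega$ to $\mathbb R^d\setminus\{0\}$, which proves the first claim. For (a), use $p\ge w\bar g$ on $A$ and $p\ge(1-w)g$ on $A^c$. For (b), the identity $\int(p-g)=0$ gives

$$1-\bar\omega=\int\frac{(\bar g-p)(p-g)}p=w(1-w)\int\frac{(\bar g-g)^2}p,$$

and Cauchy–Schwarz concludes. ∎

**Lemma C.2 (Bulk and far parts).** For every $u$,

$$1-\omega(u)\le\int g_u\,(p_b/g-1)_++\int g_u\min\{1,p_f/g\}.\tag{7}$$

Suppose also that $\log g$ is Lipschitz with constant $\log M$, and that $m\le1/2$. Then $|g_u-g|\le M|u|g$ for $|u|\le1$, we have $p\ge g/(2M)$, and

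$$\mathcal E\le7M^3(\mathbb E|U|)^2+J(p_f).$$

*Proof.* We have $1-\omega(u)=\int g_u(p-g)/p$. Where $p>g$, we have $(p-g)/p\le(p_b-g)_+/g+p_f/p$ and $p_f/p\le\min\{1,p_f/g\}$. This proves (7).

For $|u|\le1$, the ratio $g_u/g$ lies in $[M^{-|u|},M^{|u|}]$. This gives both pointwise bounds. Since $m\le\mathbb E|U|$, it also gives $\|p-g\|_1\le M\,\mathbb E|U|+2m\le3M\,\mathbb E|U|$.

As $\int g^2/p\ge1$, for $|u|\le1$ we get

$$1-\omega(u)=\int\frac{(g_u-g)(p-g)}p+1-\int\frac{g^2}p\le6M^3|u|\,\mathbb E|U|.$$

For $|u|>1$, use (7) and $(p_b/g-1)_+\le M\,\mathbb E|U|$. These values of $U$ contribute at most $mM\,\mathbb E|U|+J(p_f)$ to $\mathcal E$. Adding the two contributions gives the claim. ∎

## Appendix D. Additional remarks

**Finite variance.** By (2), Gaussian noise satisfies $\mathcal E\le\rho^2\,\mathbb E|X|^2/4$. The bulk lower bound in B.4 uses a target in the unit ball. So no noise improves on the Gaussian rate over targets with bounded second moment.

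**Atoms are not essential.** Let $X_n=(1-1/n)X+W/n$, where $W$ is independent and has a smooth density supported in the unit ball. Since $|X_n|\le\max\{|X|,1\}$, these smooth laws stay in $\mathcal P_\gamma$. For bounded continuous $f$, continuity of translations gives $\mathbb E[f(X_n)g_{\rho X_n}]\to\mathbb E[f(X)g_{\rho X}]$ in $L^1$. The outputs therefore converge weakly. As TV is weakly lower semicontinuous, $\sup_{\mathcal P_\gamma}\mathcal E$ is unchanged on restricting to smooth densities. This argument gives no uniform Sobolev bound.

**Conditioning on mixing variables.** CHO condition on the latent variables of the stable noise. Suppose that both the prior and the reverse kernels are conditioned on such a variable, independent of $X$. The map $(a,b)\mapsto ab/((1-w)a+wb)$ is concave, so the average recovered fraction can only decrease. Theorem 2.3(1) and the lower bound of Theorem 2.4 therefore also hold for these samplers.

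**Averaged training errors.** Let $K$ be the posterior kernel and $\widehat K$ a learned kernel, and put $\bar\varepsilon=\int p(y)\,\mathrm{TV}(K(y,\cdot),\widehat K(y,\cdot))\,\mathrm dy$. For every $C>0$,

$$\mathrm{TV}(\pi,G\widehat K)\le\mathcal E+C\bar\varepsilon+G(g>Cp).$$

Under Assumption 2.1 and for small $\rho$, the last term vanishes with $C=2M$. For Gaussian noise in fixed dimension, (3) makes it $o(\rho^2)$ with $C=e^3$. The improved rates can thus be added to a training error measured under the true forward law.
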